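# Iterated Symmetry Presolving with Schreier-Sims Tables: Upper and Lower Bounds of Order $n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

SST-presolving, due to Jäger and Pfetsch, modifies a mixed-integer program in rounds until its formulation symmetry group is trivial. For $n$ variables, they show that $\Omega(\log n)$ rounds can occur, and that $n^2$ rounds suffice if all costs are nonzero and the merge operation is extended. We prove upper and lower bounds of order $n\log n$.

We first strengthen the routine by recording the order that earlier rounds have imposed on the variables. For every choice of leaders, this variant stops after at most $(n+z)\log_2 n$ rounds, where $z$ is the number of variables with cost zero. For binary packing and covering programs with nonzero costs, the original routine needs at most $\log_2 n!$ rounds if the leaders follow a simple rule. Finally, we construct set cover instances, with exponentially many items, on which both routines need $\Omega(n\log n)$ rounds for every choice of leaders. For set covering, both upper bounds are thus tight up to a constant factor.

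**Keywords:** symmetry handling, Schreier-Sims table, presolving, linear extensions, set covering

## 1 Introduction

Symmetries can force a branch-and-bound solver to explore many equivalent subproblems. They can be handled inside the tree or by changing the formulation beforehand; see [11, 13] for overviews. The Schreier-Sims table (SST) cuts of Liberti and Ostrowski [10] and Salvagnin [14] are of the second kind. They require a *leader* variable to be at least as large as the other variables of its orbit, and then continue with the stabilizer of the leader.

These cuts destroy all symmetries of a formulation, but they can create new ones [14]. Jäger and Pfetsch [7, 8] therefore iterate. Their *SST-presolving* enforces the cuts by fixing and merging variables and by adding rows. It ends with a trivial symmetry group, and it preserves the structure of problems such as stable set and set cover. The stable set case builds on [4], and Anders, Codel and Heule [1] use an iteration of this kind for SAT.

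Since each round computes a symmetry group, one would like to know how many rounds there can be. The general termination proof in [8] yields an exponential bound. It drops to $n^2$ if all costs are nonzero and two variables are merged whenever their SST-cut is generated a second time [8, Corollary 5.2]. The lower bound in [8] is $\log_2 n$, for paths and a particular choice of leaders. These are the best bounds we are aware of, and closing the gap between them is posed as a problem in [8].

In Section 3, we introduce *ordered SST-presolving*. It records the inequalities obtained so far, closes them under the current symmetry group, and merges the variables on every resulting cycle. This contains the extended merging of [8] as a special case. We prove that it stops after at most
$$(n+z)\log_2 n$$
rounds for every mixed-integer program that has an optimal solution and every choice of leaders (Theorem 3.6). Here $z$ is the number of variables with cost zero, which the $n^2$ bound does not allow.

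In Section 4, we turn to binary packing and covering programs with nonzero costs. For these, no new operation is needed, not even the extended merging of [8]. With suitably chosen leaders, the original routine stops after at most $\log_2 n!$ rounds (Theorem 4.3). For stable sets, it suffices to choose leaders of maximum degree.

Section 5 shows that the order $n\log n$ cannot be improved. We construct set cover instances on which both routines, in the set cover form of [8], need at least $\frac n8\log_2\frac n4$ rounds for every choice of leaders (Theorem 5.4). These instances have exponentially many items. For the weighted stable set problem, we raise the lower bound from $\log_2 n$ to $n/2$. We do not determine the worst case of the original routine under *arbitrary* leader choices; see Section 6.

The upper bounds use the number of linear extensions of the recorded order as a potential. This is the standard measure of progress in sorting under partial information [2, 9]. Automorphisms of an order were used to find balanced comparisons by Ganter, Häfner and Poguntke [3] and by Olson and Sagan [12]. Our Lemma 3.5 is also a discrete form of the fact that SST-cuts describe a fundamental domain, see Verschae, Villagra and von Niederhäusern [15]. The schedule behind the lower bound is a labeled chip-firing process [5] on a directed binary tree, as studied in [6].

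## 2 Preliminaries

We consider problems
$$\max\{c^\top x : Ax\le b,\ x_i\in\mathbb Z \text{ for } i\in I\} \tag{P}$$
with $n$ variables, as well as their binary versions with $x\in\{0,1\}^n$. We assume throughout that an optimal solution exists, and we call $c_i$ the *cost* of $i$. The rows form a set, so repeated rows are kept only once. Fixed variables are eliminated, and $V$ denotes the set of variables currently present.

The *symmetry group* $\Gamma$ consists of the permutations of $V$ that preserve the costs, the types (integer or continuous) and the set of rows. A modification of the problem is *valid* if it restricts the feasible set and retains an optimal solution.

### 2.1 Schreier-Sims Table Inequalities

Let $\Gamma_0=\Gamma$. As long as $\Gamma_{k-1}$ is non-trivial, choose a *leader* $\ell_k$ that is moved by $\Gamma_{k-1}$. Let $O_k$ be its orbit under $\Gamma_{k-1}$, and let $\Gamma_k$ be its stabilizer in $\Gamma_{k-1}$. The elements $f\in O_k\setminus\{\ell_k\}$ are the *followers* of $\ell_k$. Each of them yields an *SST-pair* $(\ell_k,f)$ and an *SST-cut* $x_{\ell_k}\ge x_f$. We write $S$ for the set of SST-pairs.

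We have $\prod_k|O_k|=|\Gamma|$. The relation $S$ is transitive, since a follower of $\ell_k$ can only be a later leader, whose orbit then lies in $O_k\setminus\{\ell_k\}$. Moreover, every $\Gamma$-orbit of points contains a point that satisfies all SST-cuts [10, 14]. To find it, move a largest coordinate in $O_k$ to position $\ell_k$, for $k=1,2,\dots$.

### 2.2 SST-Presolving

We recall the four operations of [8, Section 3].

- **Addition** for a pair $(i,j)$. For every row $a^\top x\le\beta$ with $a_i>0$, add the row $\mathrm{AO}^+(i,j)$ obtained by substituting $x_j$ for $x_i$. For every row with $a_j<0$, add the row $\mathrm{AO}^-(i,j)$ obtained by substituting $x_i$ for $x_j$.
- **Merge.** Identify two variables $x_i$ and $x_j$ of the same type, adding up their columns and costs. This is applicable if $c_i,c_j\ge0$ and all rows $\mathrm{AO}^+(i,j)$ and $\mathrm{AO}^+(j,i)$ hold for all feasible points. It is also applicable if $c_i,c_j\le 0$ and the same is true for $\mathrm{AO}^-$.
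- **Deletion** (binary problems only). Fix $x_i=0$ if some row is violated by every binary vector that is $1$ on $i$ and on all leaders of $i$.
- **Fixation** (binary problems only). Fix $x_i=1$ if some row is violated by every binary vector that is $0$ on $i$ and on all followers of $i$.

Because $S$ is transitive, a deletion of a leader also applies to its followers, and a fixation of a follower also applies to its leaders. We carry these out together. Every SST-cut that involves a fixed variable then holds automatically, and its pair is dropped. Exhaustive addition is finite, since each new row redistributes the coefficients of an old one.

One pass of *SST-presolving* merges exhaustively, computes $\Gamma$ and $S$, applies deletion and fixation exhaustively, and finally applies addition exhaustively for the pairs in $S$. A *round* is a pass in which $\Gamma$ is non-trivial. The routine stops in the first pass in which $\Gamma$ is trivial.

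For the set cover problem, we follow [8, Section 4.3]. Positive coefficients of a covering row are reset to $1$, and items covered by a set that is fixed to $1$ disappear. Likewise, a deleted node of a stable set instance disappears together with its edges. None of this changes the feasible set, so it does not affect the proofs of the upper bounds.

It will be convenient to describe the operations by their effect on feasible points.

**Definition 2.1.** Let $i$ and $j$ have the same type. The pair $(i,j)$ is *raising* if replacing $x_i$ by $\max\{x_i,x_j\}$ preserves feasibility. It is *lowering* if replacing $x_j$ by $\min\{x_i,x_j\}$ preserves feasibility.

**Lemma 2.2.**

(a) *Addition for $(i,j)$ removes no feasible point with $x_i\ge x_j$. Deletion and fixation remove no feasible point that satisfies all SST-cuts.*

(b) *The pair $(i,j)$ is raising if and only if all rows $\mathrm{AO}^+(i,j)$ hold for all feasible points. The same is true for lowering and $\mathrm{AO}^-(i,j)$.*

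*Proof.* If $x_i\ge x_j$, the substitutions do not increase the left-hand side. The claim on deletion and fixation follows directly from their definition. This proves (a).

For (b), it remains to consider a feasible $x$ with $x_i<x_j$. Let $x'$ arise by raising $x_i$ to $x_j$. Then $x'$ satisfies all rows with $a_i\le0$. It satisfies a row with $a_i>0$ exactly if $x$ satisfies the corresponding row $\mathrm{AO}^+(i,j)$. Lowering is analogous. ∎

In particular, the merge operation is valid. After exhaustive addition, every pair for which it was applied is both raising and lowering.

## 3 Upper Bound for Mixed-Integer Linear Problems

The $n^2$ bound of [8] charges each round to a single ordered pair of variables. To do better, we keep track of the whole order that these pairs generate.

### 3.1 Presolving with a Recorded Order

The *record* is a preorder $R$ on $V$, that is, a reflexive and transitive relation. A pair $(i,j)\in R$ stands for $x_i\ge x_j$. Two variables belong to the same *class* if they are related in both directions.

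Initially, $R$ contains only the pairs $(i,i)$. When a variable is fixed, $R$ is restricted to the remaining ones. When variables are merged, they are identified in $R$ and the transitive closure is taken.

**Definition 3.1 (Ordered SST-presolving).** Repeat the following steps.

1. Apply merge operations exhaustively. If a variable of cost zero takes part in a merge, first erase from $R$ its pairs with all other variables.
2. Compute $\Gamma$, and stop if it is trivial. Replace $R$ by the transitive closure of $\{(\gamma(i),\gamma(j)) : (i,j)\in R,\ \gamma\in\Gamma\}$.
3. If some class of $R$ has more than one element, merge each class into one variable and set $S=\emptyset$ (*contraction round*). Otherwise, compute $S$ with arbitrary leaders and replace $R$ by the transitive closure of $R\cup S$ (*cutting round*).
4. For binary problems, apply deletion and fixation exhaustively.
5. Apply addition exhaustively for the pairs in $S$ and for the pairs in $R$ that consist of variables of cost zero.

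Given generators of $\Gamma$, the record can be updated in polynomial time. The routine only fixes variables, merges variables and applies additions. Hence packing programs, covering programs and set cover instances keep their form. So do stable set instances with positive weights: a class containing an edge produces a row $2x_i\le1$, and Step 4 then deletes $i$.

**Remark 3.2.** If $z=0$, the merging in Step 3 is the only difference from the original routine. It includes the rule of [8, Proposition 5.1], which merges an SST-pair when it is computed for the second time. Indeed, let $(i,j)\in R$ and $j=\gamma(i)$ with $\gamma\in\Gamma$. After Step 2, the record contains $(\gamma^k(i),\gamma^{k+1}(i))$ for all $k$, and hence also $(j,i)$.

**Proposition 3.3.** *Ordered SST-presolving is valid.*

*Proof.* We show simultaneously that every $(i,j)\in R$ has the following properties at the start of each pass.

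- (R1) The variables $i$ and $j$ have the same type, and their costs are both positive, both zero or both negative.
- (R2) If the costs are nonzero, every optimal solution satisfies $x_i\ge x_j$.
- (R3) If the costs are zero, $(i,j)$ is raising.

These properties hold initially. A valid modification can only shrink the set of optimal solutions, so it preserves (R2).

The merges in Step 1 are valid. They preserve (R1), because costs of opposite signs are never merged and the pairs of a participating variable of cost zero are erased. They preserve (R3), because the remaining pairs of cost zero do not involve the merged variables.

In Step 2, the group $\Gamma$ preserves costs, types and feasibility. Hence all images $(\gamma(i),\gamma(j))$ satisfy (R1)–(R3), and their transitive closure satisfies (R1) and (R2).

Let $X$ be the set of optimal solutions that satisfy all inequalities of the new record. This set is $\Gamma$-invariant, and we claim that it is nonempty. Take any optimal solution. As long as it violates the inequality of an image pair of cost zero, raise the smaller variable to the value of the larger one. The solution stays optimal by (R3). The process ends, since coordinates only increase and no new values appear. By (R2), the resulting point lies in $X$.

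In a contraction round, the points of $X$ are constant on the classes, so they survive the merging. In a cutting round, $X$ contains a point satisfying all SST-cuts, because $X$ is $\Gamma$-invariant. In both cases, some optimal solution satisfies all inequalities of the record after Step 3. By Lemma 2.2(a), it survives Steps 4 and 5. Thus the round is valid.

Step 3 preserves (R1), and Step 5 restores (R3). For (R2), it suffices to consider $(i,j)\in S$ with $c_i=c_j\ne0$. If $i$ or $j$ has been fixed, then $x_i\ge x_j$ holds automatically. Otherwise, $(i,j)$ is raising and lowering after Step 5. A feasible point with $x_i<x_j$ is then strictly improved by raising $x_i$ if $c_i>0$, and by lowering $x_j$ if $c_i<0$. ∎

### 3.2 Counting Linear Extensions

A preorder $R$ induces a partial order on its classes. Let $e(R)\ge1$ be the number of linear extensions of this partial order. We first show that adding pairs, identifying variables and removing variables do not increase $e(R)$.

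**Lemma 3.4.** *Let $R$ and $R'$ be preorders on $V$ and $V'$. Let $W\subseteq V$, and let $\varphi\colon W\to V'$ be a surjection with $(\varphi(i),\varphi(j))\in R'$ for all $(i,j)\in R\cap(W\times W)$. Then $e(R')\le e(R)$.*

*Proof.* Fix a linear extension $\lambda$ of $R$. Every class of $R$ that meets $W$ is mapped into a single class of $R'$. Given a linear extension of $R'$, order these classes of $R$ by their images and break ties by $\lambda$. The resulting order is compatible with $R$, so it extends to a linear extension of $R$. Since $\varphi$ is surjective, the given extension of $R'$ can be recovered from it. ∎

The next lemma measures the progress of a cutting round.

**Lemma 3.5.** *Let $R$ be a $\Gamma$-invariant partial order on $V$, and let $R'$ be the transitive closure of $R\cup S$. Then $R'$ is a partial order, and $e(R')=e(R)/|\Gamma|$.*

*Proof.* Let $E_0$ be the set of linear extensions of $R$. Let $E_k$ consist of those members of $E_{k-1}$ in which $\ell_k$ is the largest element of $O_k$. We show by induction that $E_k$ is $\Gamma_k$-invariant and that $|E_k|=|E_{k-1}|/|O_k|$.

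The set $E_0$ is $\Gamma_0$-invariant. Partition $E_{k-1}$ into $|O_k|$ parts according to the largest element of $O_k$. The group $\Gamma_{k-1}$ permutes these parts transitively, so they have equal size. The part $E_k$ is preserved by the stabilizer $\Gamma_k$. This completes the induction.

The last set $E_k$ consists of the linear orders that contain $R\cup S$. It has $e(R)/\prod_k|O_k|=e(R)/|\Gamma|>0$ elements. ∎

**Theorem 3.6.** *Consider a mixed-integer or binary problem with $n$ variables, of which $z$ have cost zero. For every choice of leaders, ordered SST-presolving reaches a trivial symmetry group after at most $(n+z)\log_2 n$ rounds. Moreover, the groups $\Gamma^{(t)}$ of the cutting rounds satisfy*
$$\prod_t|\Gamma^{(t)}|\le n!\,n^z .$$

*Proof.* Initially, $e(R)=n!$. By Lemma 3.5, Step 3 of a cutting round divides $e(R)$ by $|\Gamma|$.

By Lemma 3.4, no other update increases $e(R)$, with one exception: the merging of two variables of cost zero in Step 1. (If only one of the two has cost zero, omit it from $W$.) In the exceptional case, two elements are removed and an unrelated element is inserted. This multiplies $e(R)$ by at most $n$. It also decreases the number of variables of cost zero, which never increases, so it happens at most $z$ times. Since $e(R)\ge1$ throughout, the product bound follows.

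Hence there are at most $\log_2 n!+z\log_2n$ cutting rounds. Each contraction round eliminates a variable, so there are at most $n-1$ of these. Finally, $n!\le2(n/2)^n$ follows by induction from $(1+1/n)^n\ge2$. Therefore $\log_2 n!+n-1\le n\log_2n$. ∎

## 4 Upper Bound for Packing and Covering Integer Programs

A binary problem is a *packing program* if $A$, $b$ and $c$ are nonnegative, and a *covering program* if they are nonpositive. In this section, all costs are nonzero. We show that a good choice of leaders rules out contraction rounds. The record is then needed only to select leaders, and ordered SST-presolving coincides with the original routine.

We say that $i$ is *above* $j$, and $j$ is *below* $i$, if $i\ne j$ and $(i,j)\in R$ after Step 2.

**Definition 4.1.** For a packing program, the leader $\ell_k$ is *extreme* if no variable moved by $\Gamma_{k-1}$ is below it. For a covering program, it is *extreme* if no such variable is above it.

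Extreme leaders exist whenever $R$ is a partial order. Their purpose is the following. For packing programs, an addition can destroy the raising property of a pair recorded earlier. This does not happen if leader and follower have the same variables below them.

We identify binary vectors with subsets of $V$. For a transitive relation $Q$ and $U\subseteq V$, let
$$Q[U]:=U\cup\{i : (i,j)\in Q\text{ for some } j\in U\}.$$

The family $Y$ of feasible sets of a packing program is closed under taking subsets. This has two consequences. First, all pairs of $Q$ are raising if and only if $Q[U]\in Y$ for all $U\in Y$. Second, the raising pairs form a transitive relation: if $(i,j)$ and $(j,k)$ are raising and $k\in U\in Y$, then $U\cup\{j,i\}\in Y$, and hence $U\cup\{i\}\in Y$.

**Lemma 4.2.** *Consider a cutting round of a packing program with extreme leaders. If all pairs of the record are raising before Step 3, then all pairs of the record are raising after Step 5.*

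*Proof.* Let $Y$ and $Y'$ be the families of feasible sets before Step 3 and after Step 5, both regarded as families of subsets of the old variable set. Fixation never applies, since $\emptyset$ is feasible. We first claim that
$$Y'=\{U : S[U]\in Y\}. \tag{1}$$

If $S[U]\in Y$, then $S[U]$ satisfies all SST-cuts. By Lemma 2.2(a) it lies in $Y'$, and so does its subset $U$.

Conversely, let $U\in Y'$. No element of $S[U]$ is deleted, since a leader is deleted only together with its followers. Take an old row. For each $i\in S[U]\setminus U$, substitute for $x_i$ a follower of $i$ that lies in $U$. The result is a row of the new problem, because addition is exhaustive. Its value at $U$ equals the value of the old row at $S[U]$. Hence $S[U]\in Y$, which proves (1).

Let $R$ be the record before Step 3, and let $R'$ be the transitive closure of $R\cup S$. We next claim that
$$R'[U]=R[S[U]]. \tag{2}$$

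It suffices to show that $(\ell_k,f)\in S$ and $f\in R[S[U]]$ imply $\ell_k\in R[S[U]]$. This is clear if $f\in S[U]$. Otherwise, $f$ is above some $w\in S[U]$. Choose $\gamma\in\Gamma_{k-1}$ with $\gamma(f)=\ell_k$. Since $R$ is $\Gamma$-invariant, $\gamma(w)$ is below $\ell_k$. As $\ell_k$ is extreme, $\gamma(w)$ is fixed by $\Gamma_{k-1}$, so $\gamma(w)=w$. Thus $\ell_k$ is above $w$, which proves (2).

Now let $U\in Y'$. Then $S[U]\in Y$ by (1). The pairs of $R$ are raising, so $R'[U]\in Y$ by (2). Since $S[R'[U]]=R'[U]$, applying (1) again yields $R'[U]\in Y'$. ∎

**Theorem 4.3.** *Consider a packing or covering program with $n$ binary variables and nonzero costs. With extreme leaders, the original SST-presolving routine reaches a trivial symmetry group after at most $\log_2n!$ rounds. The product of the orders of the symmetry groups of all rounds is at most $n!$.*

*Proof.* Run ordered SST-presolving on a packing program. We show by induction that all pairs of the record are raising and that no contraction round occurs.

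A merge in Step 1 identifies two variables $i$ and $j$ for which $(i,j)$ and $(j,i)$ are raising. All pairs in the transitive closure of $R\cup\{(i,j),(j,i)\}$ are then raising, and they remain so after the identification. Step 2 also preserves the property, since the raising pairs form a transitive and $\Gamma$-invariant relation.

After Step 1, no two distinct variables are raising in both directions, as they could otherwise be merged by Lemma 2.2(b). Hence $R$ is a partial order after Step 2, and the round is a cutting round. Lemma 4.2 completes the induction. The run is thus a run of the original routine, and Theorem 3.6 with $z=0$ gives both bounds.

For a covering program, substitute $1-x_i$ for every $x_i$. This yields a packing program with the same symmetry group. The substitution reverses the pairs of $R$ and $S$, and it exchanges $\mathrm{AO}^+$ with $\mathrm{AO}^-$, raising with lowering, and deletion with fixation. The proof of Lemma 4.2 uses only that $S$ is transitive and that the two members of each SST-pair have the same variables below them. Both facts hold for the reversed relations, so the argument carries over. ∎

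For stable sets, the record need not be stored at all.

**Corollary 4.4.** *Consider a stable set problem with $n$ nodes and positive weights. If each leader $\ell_k$ has maximum degree among the nodes moved by $\Gamma_{k-1}$, the original routine stops after at most $\log_2 n!$ rounds.*

*Proof.* Let $N(i)$ be the neighborhood of $i$. A pair $(i,j)$ is raising exactly if $N(i)\subseteq N(j)$. After Step 1, distinct nodes have distinct neighborhoods. By the induction in the previous proof, a node below $i$ therefore has larger degree than $i$. Hence the chosen leaders are extreme. ∎

## 5 Lower Bounds

A long run needs small symmetry groups that appear one after another. In our instances, each round has a group of order two. The difficulty is to keep the symmetries of later rounds from appearing early.

### 5.1 The Set Cover Problem

We identify an item with the set of variables that cover it, so a *cover* is a set of variables meeting all items. The operations then take the following form.

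- Addition for $(\ell,f)$ creates the item $(C\setminus\{f\})\cup\{\ell\}$ for each item $C$ containing $f$.
- Fixation applies to $\ell$ if some item contains only $\ell$ and followers of $\ell$.
- Deletion never applies.

Costs are stated for the minimization form.

**The schedule.** Let $d\ge1$ and $N=2^d$. Repeatedly halving $[N]=\{1,\dots,N\}$ yields a binary tree of intervals. We place a set $M$ of $3N-1$ *chips* on it. Each interval that is the left half of its parent receives one *waiting* chip. The root $[N]$ receives chips $\alpha_p,\beta_p$ for $p\in[N]$.

There are $N$ phases. In phase $p$, the chips $\alpha_p,\beta_p$ become the *active pair*. As long as the active pair lies on an interval with more than one element, we *split* it: one chip moves to the left half and the other to the right half. Exactly one of the halves carries a waiting chip. This chip and the chip arriving there form the new active pair, while the chip on the other half starts to wait.

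Thus exactly one half of each non-singleton interval carries a waiting chip at all times. Moreover, the interval of the active pair carries none. After $d$ splits, the active pair lies on a singleton $\{k_p\}$. We name its chips $\sigma_p$ and $\tau_p$, and they *retire*.

Fix one such run. It has $T=Nd$ splits. Let split $t$ move $\ell_t$ to the left and $f_t$ to the right, and let $s_t$ be the transposition of these two chips. Let $J_t(i)$ be the interval of chip $i$ after $t$ splits.

**The variables.** The variables are the chips together with the *tags* $y_k,y'_k$ for $k\in[N-1]$ and $u_p,v_p,w_p$ for $p\in[N]$. Thus $n=8N-3$.

Chips have cost $1$. The three tags $u_p,v_p,w_p$ have a common cost. Apart from this, the tags have pairwise different costs greater than $1$.

With $B_p:=\{i\in M:\max J_T(i)<k_p\}$, we assign a set of chips to each tag:
$$K(y_k)=\{i:\max J_T(i)\le k\},\qquad K(y'_k)=\{i:\min J_T(i)\le k\},$$
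$$K(u_p)=B_p\cup\{\tau_p\},\qquad K(v_p)=B_p\cup\{\sigma_p\},\qquad K(w_p)=B_p\cup\{\sigma_p,\tau_p\}.$$
These sets are nonempty, since the chip that starts on $\{1\}$ never moves. For each tag $g$, we define families of sets of chips backwards in time:
$$X_T(g):=\{K(g)\},\qquad X_{t-1}(g):=X_t(g)\cup\{s_t(K):K\in X_t(g)\}.$$

**Lemma 5.1.** *For all tags $g$ and all $t$, the following statements hold.*

(a) *The family $X_t(g)$ contains $K(g)$, and all its members have size $|K(g)|$. A chip lying on a singleton after $t$ splits belongs to all members if it belongs to $K(g)$, and to none otherwise.*

(b) *For $t\ge1$, every member of $X_t(g)$ that contains $f_t$ also contains $\ell_t$.*

(c) *We have $X_t(u_p)\ne X_t(v_p)$ for all $p$.*

(d) *The intersection of $X_t(y_k)$ is $\{i:\max J_t(i)\le k\}$, and the union of $X_t(y'_k)$ is $\{i:\min J_t(i)\le k\}$.*

*Proof.* Part (a) is immediate, since chips on singletons take part in no later split.

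For (b), let $k$ be the index of $g$ if $g\in\{y_k,y'_k\}$, and let $k=k_p$ if $g\in\{u_p,v_p,w_p\}$. We claim that each $K\in X_t(g)$ contains all chips with $\max J_t(i)<k$ and no chip with $\min J_t(i)>k$. This is true for $t=T$. It passes from $t$ to $t-1$, because intervals only grow when going backwards and $J_{t-1}(\ell_t)=J_{t-1}(f_t)$. Now $f_t\in K$ implies $\max J_t(\ell_t)<\min J_t(f_t)\le k$, so $\ell_t\in K$.

By (b), $X_t(g)$ consists precisely of the members of $X_{t-1}(g)$ that satisfy the cut $x_{\ell_t}\ge x_{f_t}$. Hence each $X_t(g)$ determines $K(g)$, which gives (c).

Part (d) holds for $t=T$. When passing from $t$ to $t-1$, only $\ell_t$ and $f_t$ are affected. Both lie in the new intersection exactly if both lay in the old one. Both lie in the new union exactly if at least one lay in the old one. Since $J_{t-1}(\ell_t)=J_{t-1}(f_t)=J_t(\ell_t)\cup J_t(f_t)$, the claim follows. ∎

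**The items.** Let $\mathcal T_t(g)$ be the family of all *transversals* of $X_t(g)$, that is, of all $C\subseteq M$ that meet every member of $X_t(g)$. At time $t$, we use the items

1. $\{g\}\cup C$ for every tag $g$ and every $C\in\mathcal T_t(g)$;
2. $\{g,h\}$ for any two distinct tags $g$ and $h$;
3. $\{u_q,v_q,w_q,\alpha_{q+1}\}$ and $\{u_q,v_q,w_q,\alpha_{q+1},\beta_{q+1}\}$ for $q\in[N-1]$.

The items of the third kind are redundant. They prevent phase $q+1$ from starting before phase $q$ has ended.

Let $H(t,p)$ be the instance with these items in which $u_1,\dots,u_{p-1}$, and all items containing them, have been removed. Let $H'(p)$ arise from $H(pd,p)$ by using $X_{pd}(w_p)$ in place of $X_{pd}(u_p)$. We call $H(t,p)$ for $(p-1)d\le t\le pd$, together with $H'(p)$, the *instances of phase $p$*. The input to presolving is $H(0,1)$.

**Lemma 5.2.** *No merge operation is applicable to an instance of any phase.*

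*Proof.* By Lemma 2.2(b), it suffices to show that any two variables form a non-lowering pair in at least one direction. So we name them $i$ and $j$ and give a cover $U$ with $j\in U$ and $i\notin U$ such that $U\setminus\{j\}$ is not a cover.

If both are tags, take $U=V\setminus\{i\}$. Removing $j$ uncovers $\{i,j\}$.

If $j$ is a tag and $i$ is a chip, let $U$ be the set of all tags. Removing $j$ uncovers $\{j\}\cup M$.

Let both be chips. We claim that $K(g)$ contains exactly one of them for some remaining tag $g$. If $J_T(i)\ne J_T(j)$, some $y_k$ or $y'_k$ has this property. Otherwise, at least one of the two chips eventually retires, say in phase $q$, since no interval carries two waiting chips. Then $v_q$ or $w_q$ has the property.

Assume $j\in K(g)$ and $i\notin K(g)$. Let $U$ consist of $K(g)$ and all tags other than $g$. This is a cover, because $K(g)\in X_t(g)$. By Lemma 5.1(a), no member of $X_t(g)$ is contained in $K(g)\setminus\{j\}$. Hence the complement of this set in $M$ is a transversal, and removing $j$ from $U$ uncovers the corresponding item. ∎

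**Lemma 5.3.** *The instances of phase $p$ have symmetry groups of order two. The generator is*

- *$s_{t+1}$ for $H(t,p)$ with $t<pd$,*
- *$(\sigma_p\ \tau_p)(u_p\ v_p)$ for $H(pd,p)$,*
- *$(u_p\ w_p)$ for $H'(p)$.*

*Proof.* We first check that these permutations are symmetries. They preserve the items of the second and third kind, since the latter no longer contain chips of the active pair. For $t<pd$, every $X_t(g)$ is $s_{t+1}$-invariant by definition. For $t=pd$, Lemma 5.1(a) shows that the members of $X_t(g)$ contain both or neither of $\sigma_p,\tau_p$, unless $g\in\{u_p,v_p\}$. The families of $u_p$ and $v_p$ are exchanged by $(\sigma_p\ \tau_p)$, since this transposition commutes with all later $s_t$. The case of $H'(p)$ is clear.

Conversely, let $\gamma$ be a symmetry. Because of the costs, it preserves $M$, fixes all $y_k$ and $y'_k$, and preserves the remaining part of each triple $\{u_q,v_q,w_q\}$. The three kinds of items contain one, two and three tags, so each kind is preserved.

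It follows that $\gamma$ maps the transversals belonging to $g$ onto those belonging to $\gamma(g)$. The members of $X_t(g)$ have equal size, so they are exactly the minimal transversals of $\mathcal T_t(g)$. Hence $\gamma$ maps the family of $g$ onto the family of $\gamma(g)$.

We now determine the action on the chips. By Lemma 5.1(d), $\gamma$ preserves the interval of every chip. The items of the third kind force it to fix $\alpha_q$ and $\beta_q$ for $q>p$. For $q<p$, it fixes $v_q$ and $w_q$, since $|K(v_q)|\ne|K(w_q)|$. By Lemma 5.1(a), $\sigma_q$ is the only chip on $\{k_q\}$ that occurs in $X_t(v_q)$, and $\sigma_q,\tau_q$ are the only ones that occur in $X_t(w_q)$. So $\gamma$ fixes all chips that retired before phase $p$.

Apart from these fixed chips, an interval carries at most one waiting chip, or else the active pair. Thus $\gamma$ acts on $M$ as the identity or as the transposition of the active pair.

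It remains to consider the triples with $q\ge p$. Suppose that $q>p$ or $t<pd$. Then $w_q$ is fixed, since its sets are larger than those of $u_q$ and $v_q$. The family $X_t(u_q)$ is invariant under both possible actions on $M$, and it differs from $X_t(v_q)$ by Lemma 5.1(c). Hence $u_q$ and $v_q$ are fixed as well.

In $H(pd,p)$, the tag $w_p$ is fixed for the same reason. The tags $u_p,v_p$ are exchanged if and only if $\sigma_p,\tau_p$ are exchanged. In $H'(p)$, the tag $v_p$ is fixed, since its sets are the smallest of the triple. Hence $\sigma_p$ and $\tau_p$ are fixed, and only the exchange of $u_p$ and $w_p$ remains. ∎

**Theorem 5.4.** *For every $d\ge1$, there is a set cover instance with $n=2^{d+3}-3$ sets and positive costs on which presolving takes at least*
$$(d+1)\,2^d\ \ge\ \frac n8\log_2\frac n4$$
*rounds, for every choice of leaders. This holds for the original routine, for its extension by [8, Proposition 5.1], and for ordered SST-presolving.*

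*Proof.* We first follow the original routine, starting from $H(0,1)$. By Lemmas 5.2 and 5.3, no merge occurs on an instance of a phase, and there is exactly one SST-pair. Exchanging its leader and follower amounts to renaming the variables by a symmetry. We may therefore orient the pair as we like. Up to this renaming, there are three cases.

*Case 1: The instance is $H(t-1,p)$ with $t\le pd$, and the pair is $(\ell_t,f_t)$.* No fixation applies, since every item contains a tag and has at least two elements. We claim that addition turns $\mathcal T_{t-1}(g)$ into $\mathcal T_t(g)$.

Every $C\in\mathcal T_{t-1}(g)$ lies in $\mathcal T_t(g)$. By Lemma 5.1(b), so does $(C\setminus\{f_t\})\cup\{\ell_t\}$. Conversely, let $C\in\mathcal T_t(g)\setminus\mathcal T_{t-1}(g)$. Then $C$ meets some $K\in X_t(g)$ but misses $s_t(K)$. By Lemma 5.1(b), $K$ contains $\ell_t$ but not $f_t$, and therefore the same is true of $C$. The set $C\cup\{f_t\}$ is an $s_t$-invariant transversal of $X_t(g)$, so it lies in $\mathcal T_{t-1}(g)$. Addition produces $C$ from it. Hence the round results in $H(t,p)$.

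*Case 2: The instance is $H(pd,p)$, and the pair is $(\sigma_p,\tau_p)$.* Again no fixation applies. For $g\ne u_p$, every member of $X_{pd}(g)$ that contains $\tau_p$ also contains $\sigma_p$, so addition creates no new item with tag $g$.

The members of $X_{pd}(u_p)$ all contain $\tau_p$ and not $\sigma_p$. Adding $\sigma_p$ to each of them yields $X_{pd}(w_p)$. Thus $\mathcal T_{pd}(w_p)$ consists of $\mathcal T_{pd}(u_p)$ and all sets $C$ with $\sigma_p\in C$ and $\tau_p\notin C$. Such a set $C$ is produced by addition from $C\cup\{\tau_p\}\in\mathcal T_{pd}(u_p)$, and every set produced has this form. Hence the round results in $H'(p)$.

*Case 3: The instance is $H(pd,p)$ with pair $(u_p,v_p)$, or $H'(p)$ with pair $(u_p,w_p)$.* The pair itself is an item, so $u_p$ is fixed to $1$ and its items disappear. No other operation applies, and the round results in $H(pd,p+1)$.

Each of the $N$ phases therefore takes $d+1$ or $d+2$ rounds. Since $N\ge n/8$, this proves the bound for the original routine.

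By Remark 3.2, the other two routines take the same steps, provided that no contraction round occurs. To see that none does, consider an instance of phase $p$ at time $t$. Write $i\succ j$ for two chips if $\max J_t(i)<\min J_t(j)$, or if $(i,j)=(\sigma_q,\tau_q)$ for some $q<p$. In $H'(p)$, we also allow $q=p$.

The relation $\succ$ is a strict partial order. By Lemma 5.3, it is invariant under the current symmetry group. It only grows during the run, and after a round of Case 1 or 2 it contains the SST-pair of that round. The pair of Case 3 leaves the record together with $u_p$. By induction, all pairs of distinct variables in the record lie in $\succ$ after Step 2. Hence all classes are singletons. ∎

Together with Theorems 3.6 and 4.3, this determines the order of the worst case.

**Corollary 5.5.** *Consider set cover instances with at most $n$ sets and positive costs. The worst-case number of rounds is $\Theta(n\log n)$ for ordered SST-presolving with any leader rule, and for the original routine with extreme leaders. No leader rule achieves $o(n\log n)$ for the original routine.*

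### 5.2 The Stable Set Problem

A weighted threshold graph gives a linear lower bound with an instance of polynomial size.

**Proposition 5.6.** *For every even $n$, there is a stable set instance with $n$ nodes and positive weights on which each of the three routines in Theorem 5.4 takes $n/2$ rounds, for every choice of leaders.*

*Proof.* For positive integers $r$ and $w$, let $G(r,w)$ have the nodes $0,\dots,2r-1$. Two nodes are adjacent if the larger one is odd. Node $0$ has weight $w$, the other even nodes have weight $1$, and node $2k-1$ has weight $w+k-1$.

Node $2k$ has degree $r-k$, and node $2k-1$ has degree $r+k-1$. So only the nodes $0$ and $1$ have equal degree. They are adjacent, have equal weight, and have the same neighbors otherwise. Hence no merge applies, and the symmetry group is generated by $(0\ 1)$. The round deletes the follower, which we may take to be node $1$. It adds no edge and leaves no pair of distinct variables in the record.

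If $r>1$, the nodes $0$ and $2$ now have the same neighborhood, and they are the only two nodes of equal degree. The next pass merges them and obtains $G(r-1,w+1)$. By induction, $G(n/2,1)$ takes $n/2$ rounds. ∎

## 6 Conclusions

We have reduced the upper bound on the number of presolving rounds from $n^2$ to $O(n\log n)$. For general mixed-integer programs, this uses the recorded order. For packing and covering programs with nonzero costs, it only requires a rule for choosing leaders. The set cover instances of Section 5 show that both bounds have the right order.

Several questions remain open. If the routine of [8, Corollary 5.2] is run with arbitrary leaders, its worst case lies between $\Omega(n\log n)$ and $n^2$. For the stable set problem with leaders of maximum degree, it lies between $\lfloor n/2\rfloor$ and $\log_2n!$. Finally, our $\Omega(n\log n)$ bound uses exponentially many items, some of them redundant, as well as the resetting of coefficients in the set cover version of presolving. It would be interesting to know whether it also holds without these features.
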